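# Effects of Gradient Noise on Rank: Layer-wise Training Reverses Stochastic Collapse in Linear Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise of stochastic gradient descent (SGD) is known to pull linear networks toward low rank. We ask what the same noise does in layer-wise training, where one layer is updated at a time with its own sample, and we show that the effect is reversed. Take whitened inputs, isotropic residuals and a small constant learning rate. At every depth, near a minimizer whose first hidden layer has collapsed, the weights on irrelevant inputs grow under layer-wise training at the exponential rate at which they decay under SGD. For two layers the reversal is global. Start from any minimizer whose first layer has rank $r$, however close to low rank. With $p$ outputs, that layer then has on time average at least $r-3p-O(\varepsilon)$ singular values above $\varepsilon$, whereas SGD leaves at most $p$. For generic data, the noise makes both layers multiples of orthogonal matrices, up to an error controlled by the target. Finally, with label noise, we rule out fast collapse of a non-diverging two-layer network at every learning rate.

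*Keywords:* deep linear neural networks; layer-wise training; implicit regularization; stochastic collapse

## 1. Introduction

An overparameterized network has a continuum of global minimizers. Once the loss is nearly minimal, gradient noise keeps moving the weights along this set and so decides which minimizer is used [2, 3].

For end-to-end SGD, the known results favor simple networks. Chen, Kunin, Yamamura and Ganguli [4] gave conditions under which noise attracts the weights to smaller subnetworks, and named this *stochastic collapse*. Varre, Sagitova and Flammarion [5] showed, in continuous time, that label noise lowers the rank of a two-layer linear network from any initialization. With weight decay, SGD jumps from high rank to low rank but not back [6]. Noise also balances adjacent layers [7], and it can recover a low-rank matrix that gradient descent misses [8]. Added spherical noise has no such bias [9], but it also does not leave subnetworks invariant.

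Layer-wise training updates one weight matrix at a time. Its deterministic convergence has been studied for deep linear networks [1] and for matrix factorization [10]. Shin [1] also analyzed a stochastic version, block coordinate stochastic gradient descent (BCSGD), which draws a new sample for each layer. Under bounds on the condition numbers of the layers, the loss stays slightly above its minimum, and this was interpreted as implicit regularization. Those estimates control only the product of the layers. They leave open a basic question: *which factorization does layer-wise noise select, and does it also have low rank?*

One might expect the same answer as for SGD. The two methods have the same gradient flow, the same noise covariance in each layer, and the same invariant low-rank sets. In this paper we show that the answers are opposite.

First, we compute at any depth how the first layer's weights on irrelevant inputs evolve. Near a collapsed minimizer the two methods have rates of equal size and opposite sign (Theorem 1).

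Next comes our main result, a global statement for two layers. Layer-wise noise switches on all but at most $2p$ of the spare directions of the first layer, where $p$ is the output dimension, however weak they are initially (Theorem 2). We know of no earlier result in which sampling noise raises the numerical rank of a linear network to nearly full rank.

Lastly, we remove the isotropy assumption. For generic data, layer-wise noise orthogonalizes a two-layer network, at a scale fixed by a conserved volume (Theorem 3). With label noise, fast collapse is excluded at arbitrary learning rates (Theorem 4).

The small learning rate limit that we use is due to Katzenberger [11] and Li, Wang and Arora [3]. We prove the form we need by the perturbed test function method [12]. The statements about SGD are instances of the known collapse and are included for comparison.

Section 2 gives the setup, Section 3 the results and Section 4 some examples. The longer proofs are in the appendices.

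## 2. Setup and Preliminary

Let $\theta=(W_1,\dots,W_L)$ with $W_\ell\in\mathbb R^{n_\ell\times n_{\ell-1}}$ and $L\ge2$. Write $W_{i:j}=W_i\cdots W_j$, which is the identity if $i<j$, and put
$$W=W_{L:1},\qquad d=n_0,\qquad p=n_L,\qquad N=d+p.$$
We use $|\cdot|$ for the Frobenius norm, $\|\cdot\|$ for the spectral norm, and $\sigma_i(\cdot)$ for the $i$-th largest singular value. The *numerical rank* $\operatorname{rank}_\varepsilon$ is the number of singular values larger than $\varepsilon$.

### 2.1. Global minimum and gradient noise

Samples $(x,y)$ come from a distribution with bounded support, such as the uniform distribution on a training set. We assume that $H=\mathbb E\,xx^T$ is invertible, and set
$$W^*=\mathbb E[yx^T]H^{-1},\qquad e=W-W^*,\qquad \mathcal E(\theta)=\tfrac12\langle e,eH\rangle .$$
Thus $\mathcal E$ is the excess square loss. A *minimizer* is a point with $e=0$. For one sample, define
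$$G=(Wx-y)x^T,\qquad g_\ell=W_{L:\ell+1}^T\,G\,W_{\ell-1:1}^T .$$
Then $g_\ell$ is the sample gradient in layer $\ell$. The gradient noise is $\Xi=(W^*x-y)x^T$, and $\xi_\ell$ denotes $g_\ell$ with $G$ replaced by $\Xi$. Theorems 1 and 2 assume isotropy:

**(I)** $H=I$, and there is $\rho>0$ with $\mathbb E\langle\Xi,U\rangle^2=\rho^2|U|^2$ for all $U$.

This holds if the inputs are whitened and $y-W^*x$ is independent of $x$, with mean zero and covariance $\rho^2I$.

### 2.2. Block coordinate stochastic gradient descent

A step of **SGD** draws one sample and subtracts $\eta g_\ell$ from all the $W_\ell$ simultaneously. An iteration of **BCSGD** draws a fresh sample and subtracts $\eta g_\ell$ from a single $W_\ell$. A step of BCSGD is one sweep of $L$ iterations, in ascending or descending order.

The weights entering and leaving hidden layer $\ell$ form the matrix
$$\Theta_\ell=[\,W_{\ell+1}^T,\;W_\ell\,],$$
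which has one row per neuron. For $L=2$ we write $\Theta=\Theta_1$ and
$$\Gamma=\Theta^T\Theta=\begin{bmatrix}S&W\\W^T&T\end{bmatrix},\qquad S=W_2W_2^T,\quad T=W_1^TW_1,\qquad v=(\det\Gamma)^{1/N}.$$
Note that $v=0$ when $n_1<N$.

### 2.3. Initialization and the slow limit

Noise moves the weights along the minimizers over about $\eta^{-2}$ steps. Fix a minimizer $\theta^\circ$ and a radius $R>|\theta^\circ|$. For each $\eta$, start from a possibly random point, and suppose that these points converge in probability to $\theta^\circ$ as $\eta\to0$. This covers any initialization from which gradient flow converges to $\theta^\circ$, since both methods follow that flow for $k\eta$ bounded.

Stop the iterates when $|\theta_k|\ge R$, place $\theta_k$ at time $\tau=k\eta^2$, and interpolate linearly. A *slow limit* $\theta(\tau)$ is a limit in law of these paths, locally uniformly in $\tau$, along a sequence $\eta\to0$. Let $\zeta>0$ be the first time at which $|\theta(\tau)|=R$. **For $L=2$ we may take $R=\infty$, and we do so in Theorems 2 and 3.** Slow limits are considered under the following assumption.

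**(A)** Either $\operatorname{rank}W^*=p$, or the method is BCSGD, $L=2$ and $v(\theta^\circ)>0$.

**Lemma 1.** *Under (A), every sequence $\eta\to0$ has a subsequence along which the paths converge. If $L=2$, this also holds for $R=\infty$. Every slow limit is a continuous path of minimizers starting at $\theta^\circ$.*

*Proof.* See Appendix A. ∎

Our results hold for every slow limit, so uniqueness is not needed.

## 3. Analysis of Implicit Regularization

We begin with an exact identity.

**Lemma 2.** *For any sample and any learning rate, an iteration of BCSGD multiplies each $\Theta_\ell$ on the right by a matrix of determinant one. In particular, it conserves $v$ when $L=2$.*

*Proof.* Put $\hat G=W_{L:\ell+2}^TGW_{\ell-1:1}^T$, so that $g_{\ell+1}=\hat GW_\ell^T$ and $g_\ell=W_{\ell+1}^T\hat G$. Updating layer $\ell+1$ or layer $\ell$ multiplies $\Theta_\ell$ by, respectively,
$$\begin{bmatrix}I&0\\-\eta\hat G^T&I\end{bmatrix}\quad\text{or}\quad\begin{bmatrix}I&-\eta\hat G\\0&I\end{bmatrix}.$$
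The other updates do not change $\Theta_\ell$. ∎

For SGD both off-diagonal blocks are present, and the determinant is $1-\eta^2|\hat G|^2$. This is the discrete form of the decay found in [5]. Conservation laws of gradient flow are studied in [13, 14, 15], and their survival under finite steps in [16]. We use Lemma 2 only as a tool. It shows that the exact rank of $\Theta_\ell$ never changes, so what is at issue is numerical rank.

### 3.1. Reversal of collapse at every depth

Suppose $\operatorname{rank}W^*=p<d$. Let $P$ be the orthogonal projector onto $\ker W^*$, the space of irrelevant inputs, and put
$$Z=W_1P,\qquad z=|Z|^2,\qquad \delta=\sigma_{p+1}(\Theta_1).$$
We have $\delta=0$ exactly when, after a rotation, the first hidden layer uses only $p$ neurons. This is the fewest that can represent $W^*$.

**Theorem 1.** *Assume (I) and $\operatorname{rank}W^*=p<d$. Let $L\ge2$ and $R<\infty$, and put $\alpha=|W_{L:3}|^2$. There is $C\ge1$, depending only on $R$, $W^*$ and the architecture, such that every slow limit satisfies, almost surely for $\tau<\zeta$, the bounds $\alpha\ge1/C$, $z\le C\delta^2$ and*
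$$|\dot z+\rho^2\alpha z|\le C\rho^2\delta^2z\quad\text{for SGD},\qquad |\dot z-\rho^2\alpha z|\le C\rho^2\delta^2z\quad\text{for BCSGD}.$$

*Proof.* See Appendix B. ∎

So collapsed minimizers repel layer-wise training. As long as $\delta^2\le1/(2C^2)$, BCSGD has $\dot z\ge\rho^2z/(2C)$ and $z\le1$. If $0<z(0)<1$, it must therefore leave this region, or reach norm $R$, by time $2C\rho^{-2}\log(1/z(0))$.

The proof shows where the sign comes from. Noise in the first layer inflates $Z$, and the mean gradient shrinks $Z$ in proportion to the error on irrelevant inputs. The upper layers help to damp that error. Under SGD their noise is aligned with that of the first layer and enlarges the error by more than they damp it. Under BCSGD their noise is independent, and to leading order only the damping remains.

### 3.2. Nearly full rank for two layers

For two layers, we need neither closeness to a collapsed minimizer nor a bound on the weights.

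**Theorem 2.** *Assume (I), $\operatorname{rank}W^*=p<d$ and $L=2$. Let $\theta^\circ$ be any minimizer, of any width, and let $r=\operatorname{rank}W_1^\circ$.*

*(a) Every slow limit of SGD satisfies $Z(\tau)^TZ(\tau)=e^{-p\rho^2\tau}Z(0)^TZ(0)$. Hence $\sigma_{p+1}(W_1(\tau))\to0$.*

*(b) Every slow limit of BCSGD satisfies, for all $\varepsilon>0$,*
$$\liminf_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb E\operatorname{rank}_\varepsilon Z(s)\,ds\ \ge\ r-3p-C_0r\varepsilon ,$$
*where*
$$C_0=1+\frac{2\big(v(\theta^\circ)+\sqrt2\,\beta_0\big)}{\sigma_p(W^*)^2},\qquad \beta_0^2=\Big(2+\frac{N+2}{p}\Big)|W^*|^2 .$$
*The same lower bound holds with $W_1$ in place of $Z$.*

*Proof.* See Appendix C. ∎

The matrix $Z$ has rank $r-p$, so all but $2p$ of its directions are switched on. The constant $C_0$ does not depend on the noise level or on how small these directions were initially. When $n_1<N$, it depends on $W^*$ alone. This includes the width $n_1=\max\{d,p\}$ used in [1].

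### 3.3. Orthogonalization for general data

We now drop (I). Let $\nu\ge0$ be the largest number such that
$$\mathbb E|S'\Xi-\Xi T'|^2\ \ge\ \nu\min_{c\in\mathbb R}\big(|S'-cI|^2+|T'-cI|^2\big)$$
for all symmetric $S'$ and $T'$.

A generic training set with at least $N$ samples has $\nu>0$. Indeed, its residuals are nonzero and span $\mathbb R^p$, and its inputs span $\mathbb R^d$ with no two orthogonal. If the left side vanishes, each input is an eigenvector of $T'$ and its residual is an eigenvector of $S'$ with the same eigenvalue. All these eigenvalues must then agree. Put
$$b=\mathbb E|\Xi W^{*T}+W^*\Xi^T|^2+\mathbb E|\Xi^TW^*+W^{*T}\Xi|^2,\qquad \beta^2=2|W^*|^2+\frac b{2\nu}.$$

**Theorem 3.** *Let $L=2$ and assume (A) and $\nu>0$. Put $v=v(\theta^\circ)$ and $\bar v(\tau)=\operatorname{tr}\Gamma(\tau)/N\ge v$. Every slow limit of BCSGD satisfies*
$$\mathbb E|\Gamma(\tau)-vI|^2\le N\beta^2+e^{-2\nu\tau/N}|\Gamma(0)|^2,$$
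$$\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb E|\Gamma(s)-\bar v(s)I|^2\,ds\le\beta^2 .$$
*Under (I) and $p\le d$, we have $\beta\le\beta_0$.*

*Proof.* See Appendix D. ∎

For a given noise distribution, $\beta=O(|W^*|)$. So once $n_1\ge N$ and $v$ is large compared with the target, both $W_1$ and $W_2^T$ approach $\sqrt v$ times a matrix with orthonormal columns. An orthogonal structure like that of the initializations in [1] is thus produced by the training noise itself. SGD instead drives $v$ to zero [5].

### 3.4. Arbitrary learning rates

The last result takes no limit in $\eta$. The $t$-th iteration now uses $(x_t,\,y_t+\rho\,\epsilon_t)$. Here $(x_t,y_t)$ is a fresh sample, $\rho>0$, and the $\epsilon_t$ are independent standard Gaussian vectors.

**Theorem 4.** *Let $L=2$, with any width and any deterministic sequence of learning rates. Let $\Theta^{(t)}$ be the iterates of BCSGD with label noise, and let $\Theta^{(0)}$ have a density. With probability one, the following do not both hold:*

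1. *$\log(1+\|\Theta^{(t)}\|)=o(\log t)$;*
2. *for some $u$ with $u^T\Theta^{(0)}\ne0$ and some $\gamma>1/4$, we have $|u^T\Theta^{(t)}|=O(t^{-\gamma})$.*

*Proof.* See Appendix E. ∎

Unless the weights blow up, no neuron and no combination of neurons dies at rate $t^{-\gamma}$ or faster. In contrast, sufficiently strong label noise makes a dead neuron attractive in the continuous-time model of SGD [4].

## 4. Examples

The following examples are exact consequences of the analysis. All assume (I) and $L=2$.

### 4.1. Many irrelevant inputs

Take $d=n_1=128$ and $p=10$, as in the random data experiments of [1], and let $W_1^\circ$ be invertible. SGD eventually leaves at most $10$ singular values of $W_1$ above any fixed $\varepsilon$. BCSGD has at least $98-O(\varepsilon)$ on average, even if all but $10$ start arbitrarily close to zero.

### 4.2. Wide networks

Let $p=d$ and $v>0$. Then $\beta^2\le6|W^*|^2$. Whatever the initial spectrum, on average at most $6|W^*|^2/\varepsilon^2$ of the $2d$ eigenvalues of $\Gamma$ are farther than $\varepsilon$ from $\bar v\ge v$. This count does not depend on the dimension.

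### 4.3. One input and one output

Let $d=p=1$, $W^*\ne0$ and $q=S-T$. Apply Lemma 3 below to $q$ and $q^2$. For SGD we obtain $\dot q=-\rho^2q$. For BCSGD, with a standard Brownian motion $B$,
$$dq=-\rho^2q\,d\tau+2\sqrt2\,\rho\,|W^*|\,dB .$$
Its stationary law is $\mathcal N(0,4|W^*|^2)$. So BCSGD does not settle as $\eta\to0$, and an error of order $|W^*|$ in Theorem 3 is unavoidable.

## 5. Conclusion

The low-rank bias of gradient noise depends on the layers sharing a sample. When each layer draws its own, collapsed minimizers become repelling, and a two-layer network is driven to nearly full numerical rank.

Several limitations remain. Theorems 1 and 2 need isotropy, and Theorems 2 and 3 let $\eta\to0$ before $\tau\to\infty$. For $L\ge3$ we prove only the local reversal, up to the exit from a ball. We do not know whether the loss of $2p$ directions in Theorem 2 is necessary. The weight-dependent learning rates and sampling probabilities proposed in [1] are covered by Lemma 2, but not by the four theorems.

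## Appendix A. Proof of Lemma 1

Fix $R<\infty$. Define symmetric operators on $p\times d$ matrices by
$$K_\ell(U)=S_\ell UT_\ell,\qquad S_\ell=W_{L:\ell+1}W_{L:\ell+1}^T,\qquad T_\ell=W_{\ell-1:1}^TW_{\ell-1:1},$$
and let $K=\sum_\ell K_\ell$. If $J$ is the derivative of $\theta\mapsto W$, then $JJ^T=K$ and $\nabla\mathcal E=J^T(eH)$.

Let $\Omega=\{|\theta|\le R,\ |e|\le\varepsilon_0\}$. In the first case of (A), take $\varepsilon_0=\sigma_p(W^*)/2$. Then $WW^T\preceq\|W_1\|^2S_1$ gives $S_1\succeq cI$ on $\Omega$. In the second case, take $\varepsilon_0=1$ and add the condition $v\ge v(\theta^\circ)/2$, which the iterates preserve by Lemma 2. Then $S_1\succeq v^N\|\Gamma\|^{1-N}I\succeq cI$. In both cases, on $\Omega$,
$$K\succeq K_1\succeq cI,\qquad |\nabla\mathcal E|^2\ge c\,\mathcal E .$$
Here $c,C>0$ denote constants independent of $\eta$.

We discard the event $\theta_0\notin\Omega$, whose probability tends to zero. Let $\kappa$ be the first $k$ with $|\theta_k|\ge R$ or $|e_k|\ge\varepsilon_0$. A step from $\Omega$ has length $O(\eta)$.

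**One step.** Regard $\xi_\ell$ as a direction in parameter space, and let $\xi=\sum_\ell\xi_\ell$. Define
$$\mathcal AF=\tfrac12\mathbb E\,D^2F[\xi,\xi]\ \ \text{for SGD},\qquad \mathcal AF=\tfrac12\sum_\ell\mathbb E\,D^2F[\xi_\ell,\xi_\ell]\ \ \text{for BCSGD}.$$
If $F$ is smooth near $\Omega$, a step from $\theta\in\Omega$ to $\theta^+$ satisfies
$$\mathbb EF(\theta^+)-F(\theta)=-\eta\langle\nabla F,\nabla\mathcal E\rangle+\eta^2\mathcal AF+O(\eta^2|e|+\eta^3).\tag{A.1}$$
For SGD this is Taylor's formula, since $g_\ell=\xi_\ell+O(|e|)$. For BCSGD, compose the expansions of the $L$ independent iterations. The cross terms are $\eta^2X_\ell X_mF$, where $X_\ell$ is differentiation along $\nabla_{W_\ell}\mathcal E=O(|e|)$. They are therefore $O(\eta^2|e|)$.

**The error stays small.** The first two derivatives of $\mathcal E^2$ are $O(\mathcal E)$. Taylor's formula gives
$$\mathbb E\,\mathcal E(\theta^+)^2\le(1-2c\eta)\mathcal E^2+C\eta^2\mathcal E+C\eta^3\le(1-c\eta)\mathcal E^2+C'\eta^3 .$$
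Thus $\mathcal E(\theta_{k\wedge\kappa})^2-C'\eta^3k$ is a supermartingale, and $\sup_{k\le\tau/\eta^2}|e_{k\wedge\kappa}|\to0$ in probability. So stopping through $|e_k|\ge\varepsilon_0$ has vanishing probability on bounded time intervals. Moreover,
$$u_k:=\mathbb E[\mathcal E(\theta_k)^2;\,k<\kappa]\le(1-c\eta)^ku_0+C\eta^2,\qquad u_0\to0 .$$
By Hölder's inequality,
$$\sum_{k<\tau/\eta^2}\mathbb E\big[\eta|e_k|^3+\eta^2|e_k|;\,k<\kappa\big]\le Cu_0^{1/4}+C\tau\sqrt\eta\ \longrightarrow0.\tag{A.2}$$

**Tightness.** Put $\varphi(\theta)=\theta-J^TK^{-1}e$. Then $D\varphi[\nabla\mathcal E]=O(|e|^2)$. By (A.1), $\varphi(\theta_{k\wedge\kappa})-\varphi(\theta_0)$ is a martingale with increments $O(\eta)$, plus a sum of terms $O(\eta\mathcal E+\eta^2)$.

The first $\eta^{-3/2}$ of these terms contribute $o(1)$ in $L^1$. Any $m$ later terms contribute $O(m\eta^2)$ in $L^2$. Any $m$ consecutive martingale increments contribute $O(\eta\sqrt m)$ in $L^4$. Kolmogorov's criterion gives tightness. Since $\theta-\varphi=O(|e|)$, this proves Lemma 1 for $R<\infty$.

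Call $F$ *admissible* if it is smooth near $\Omega$ and $\langle\nabla F,\nabla\mathcal E\rangle=O(|e|^3)$ on $\Omega$.

**Lemma 3.** *For admissible $F$ and any slow limit, the process*
$$F(\theta(\tau\wedge\zeta))-F(\theta^\circ)-\int_0^{\tau\wedge\zeta}\mathcal AF(\theta(s))\,ds$$
*is a martingale. It vanishes if also $DF[g_\ell]=O(|e|)$ for all $\ell$ and all samples.*

*Proof.* By (A.1) and (A.2), the discrete process
$$F(\theta_{k\wedge\kappa})-F(\theta_0)-\eta^2\sum_{i<k\wedge\kappa}\mathcal AF(\theta_i)$$
is a martingale with increments $O(\eta)$, plus a term that tends to zero in $L^1$, uniformly for $k\le\tau/\eta^2$. These martingales are bounded in $L^2$.

Pass to a subsequence along which the paths and the times $\eta^2\kappa\in[0,\infty]$ converge jointly in law. The limiting time $\zeta'$ is at least $\zeta$. Uniform integrability gives the claim with $\zeta'$, and optional stopping gives it with $\zeta$. Under the extra condition the increments are $O(\eta|e|+\eta^2)$, so the martingales tend to zero by (A.2). ∎

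**Two layers.** Let $Q=W_2^TW_2-W_1W_1^T$ and
$$V=|Q|^2=|\Gamma|^2-4|W|^2 .$$
Gradient flow conserves $Q$ [13], so $V$ is admissible. Put $X=W_2^T\Xi W_1^T$. Moving by $t\xi_2$ changes $Q$ by $t(X+X^T)+t^2\xi_2^T\xi_2$, and moving by $t\xi_1$ changes it by $-t(X+X^T)-t^2\xi_1\xi_1^T$. For SGD the linear terms cancel, and
$$\mathcal AV=2\,\mathbb E\big(|\Xi W^T|^2+|\Xi^TW|^2-|S\Xi|^2-|\Xi T|^2\big).$$
For BCSGD we must add $2\,\mathbb E|X+X^T|^2$. Since $|X+X^T|^2=2\langle S\Xi,\Xi T\rangle+2\operatorname{tr}\big((\Xi W^T)^2\big)$, this gives
$$\mathcal AV=\mathbb E|\Xi W^T+W\Xi^T|^2+\mathbb E|\Xi^TW+W^T\Xi|^2-2\,\mathbb E|S\Xi-\Xi T|^2.\tag{A.3}$$

In both cases $\mathcal AV\le C_1$ on $\Omega$, with $C_1$ independent of $R$. Hence
$$\mathbb EV(\theta_{k\wedge\kappa})\le V(\theta^\circ)+C_1\tau+o(1)\qquad\text{for }k\le\tau/\eta^2 .$$
Also $V\to\infty$ as $|\theta|\to\infty$ with $W$ bounded. So the probability of reaching radius $R$ by time $\tau$ has a limit superior, as $\eta\to0$, that tends to zero as $R\to\infty$. The unstopped paths are therefore tight. The proof of Lemma 3 applies to their limits, with $\zeta$ the hitting time of any finite radius. ∎

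## Appendix B. Proof of Theorem 1

Let $M$ be a fixed symmetric matrix with $M=PMP$, and define $\Pi(U)=UM$. Since $T_1=I$, the operator $\Pi$ commutes with $K_1$. Put
$$\tilde K=K-K_1,\qquad Y=2\int_0^\infty e^{-tK}\Pi e^{-tK}dt,\qquad\text{so that}\quad KY+YK=2\Pi .$$

**Lemma 4.** *Under (I) and (A), for $\tau<\zeta$,*
$$\frac{d}{d\tau}\langle W_1^TW_1,M\rangle=\begin{cases}-\rho^2\operatorname{tr}(\tilde K\Pi)&\text{for SGD},\\[2pt] \rho^2\Big[\operatorname{tr}(\tilde K\Pi)-\operatorname{tr}(Y\tilde K^2)-\sum_{\ell\ge2}\operatorname{tr}(YK_\ell^2)\Big]&\text{for BCSGD}.\end{cases}$$

*Proof.* Take $F=\langle W_1^TW_1,M\rangle-\langle e,Ye\rangle$, and note that $WM=eM$. Along $\nabla\mathcal E$, the first term has derivative $2\langle WM,e\rangle=2\langle e,\Pi e\rangle$. The second has derivative
$$2\langle Ke,Ye\rangle+O(|e|^3)=2\langle e,\Pi e\rangle+O(|e|^3).$$
So $F$ is admissible. Along $g_1$ the first term has derivative $2\langle eM,G\rangle$, and hence $DF[g_\ell]=O(|e|)$ for all $\ell$. By Lemma 3, the required derivative equals $\mathcal AF$.

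At a minimizer, the derivative of $e$ along $\xi_\ell$ is $K_\ell\Xi$. Using (I), we obtain
$$\rho^{-2}\mathcal AF=\operatorname{tr}(K_1\Pi)-\begin{cases}\operatorname{tr}(YK^2)&\text{for SGD},\\ \sum_{\ell\ge1}\operatorname{tr}(YK_\ell^2)&\text{for BCSGD}.\end{cases}$$
The equation for $Y$ gives
$$\operatorname{tr}(YK^2)=\operatorname{tr}(K\Pi),\qquad \operatorname{tr}\big(Y(K\tilde K+\tilde KK)\big)=2\operatorname{tr}(\tilde K\Pi).$$
The first identity settles SGD. Expanding $K_1^2=(K-\tilde K)^2$ gives
$$\operatorname{tr}(YK_1^2)=\operatorname{tr}(K_1\Pi)-\operatorname{tr}(\tilde K\Pi)+\operatorname{tr}(Y\tilde K^2),$$
which settles BCSGD. ∎

Now take $M=P$, and consider a minimizer with $|\theta|\le R$. From $W^*=W_{L:3}W_2W_1$ we get $\alpha\ge c$. We claim that
$$|\Theta_1^TZ|\le C\delta|Z|,\qquad |Z|\le C\delta.\tag{B.1}$$
It suffices to treat small $\delta$. Let $P_0$ project onto the top $p$ left singular vectors of $\Theta_1$, so that $\|\Theta_1^T(I-P_0)\|=\delta$. The matrix $A=W_{L:2}$ satisfies $\sigma_p(A)\ge c$ and $\|A(I-P_0)\|\le C\delta$. Hence $A$ is bounded below by $c/2$ on the $p$-dimensional range of $P_0$. Since $AZ=W^*P=0$,
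$$|P_0Z|\le C|AP_0Z|=C|A(I-P_0)Z|\le C\delta|Z| .$$
This gives the first inequality in (B.1). Together with $|(I-P_0)Z|\le\sqrt d\,\delta$, it gives the second.

The two blocks of $\Theta_1^TZ$ are $W_2Z$ and $W_1^TZ$. We have $T_2P=W_1^TZ$, and $W_{\ell-1:1}P=W_{\ell-1:3}W_2Z$ for $\ell\ge3$. Therefore $|K_\ell\Pi|\le C\delta\sqrt z$ for $\ell\ge2$, and
$$\operatorname{tr}(\tilde K\Pi)=\sum_{\ell\ge2}|W_{L:\ell+1}|^2\,|W_{\ell-1:1}P|^2=\alpha z+O(\delta^2z).$$

It remains to bound $\operatorname{tr}(YX^2)$ for $X\in\{\tilde K,K_2,\dots,K_L\}$. Since $\Pi$ commutes with $K_1$, Duhamel's formula gives
$$e^{-tK}\Pi=\Pi e^{-tK_1}-\int_0^te^{-(t-s)K}\,\tilde K\Pi\,e^{-sK_1}\,ds .$$
Thus $|Xe^{-tK}\Pi|\le C(1+t)e^{-ct}\delta\sqrt z$. As $\Pi^2=\Pi$,
$$0\le\operatorname{tr}(YX^2)=2\int_0^\infty|Xe^{-tK}\Pi|^2dt\le C\delta^2z .$$
Lemma 4 completes the proof. ∎

## Appendix C. Proof of Theorem 2

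For $L=2$ we have $K_1(U)=SU$ and $\tilde K(U)=K_2(U)=UT$. Put $\Phi=Z^TZ=PTP$.

For SGD, Lemma 4 reads $\dot\Phi=-p\rho^2\Phi$. Since $W_1-Z$ has rank at most $p$, we have $\sigma_{p+1}(W_1)\le\|Z\|$. This proves (a).

**An equation for $\Phi$.** Consider BCSGD, and let $s_1\ge\dots\ge s_p>0$ be the eigenvalues of $S$. The operators $K_2$ and $K$ commute, so $\operatorname{tr}(YK_2^2)=\operatorname{tr}(\Pi K_2^2K^{-1})$. Lemma 4, applied for all $M$, gives
$$\dot\Phi=\rho^2\sum_{i=1}^pP\,T(s_i-T)(s_i+T)^{-1}P .$$
With $B=W_1W_1^T$, this is
$$\dot\Phi=p\rho^2\,Z^T\Psi Z,\qquad \Psi=I-\frac2p\sum_{i=1}^pB(s_i+B)^{-1}.\tag{C.1}$$
Since $\|\Psi\|\le1$, we have $|u^T\dot\Phi u|\le p\rho^2u^T\Phi u$ for every $u$. By Gronwall's inequality, $\ker\Phi$ is constant in time. At a minimizer $\ker W_1\subset\ker W^*$, so the rank of $\Phi$ is $j=r-p$. We restrict $\Phi$ to its range and call its eigenvalues $\lambda_1,\dots,\lambda_j>0$.

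**A logarithmic potential.** Define
$$f=\sum_{a=1}^j\log\frac{\lambda_a}{\lambda_a+\varepsilon}\le0,\qquad m=\sum_{a=1}^j\frac{\varepsilon}{\lambda_a+\varepsilon}.$$
The quantity $m$ is a smoothed count of the small eigenvalues. Since $f=\log\det\Phi-\log\det(\Phi+\varepsilon)$, equation (C.1) gives
$$\dot f=p\rho^2\operatorname{tr}(\Lambda\Psi),\qquad \Lambda=Z\big(\Phi^{-1}-(\Phi+\varepsilon)^{-1}\big)Z^T .$$
The matrix $\Lambda$ has eigenvalues $\varepsilon/(\lambda_a+\varepsilon)$ on the left singular vectors of $Z$, and vanishes on their orthogonal complement. So $0\preceq\Lambda\preceq I$ and $\operatorname{tr}\Lambda=m$.

Put $B_0=ZZ^T$. The difference $B-B_0=W_1(I-P)W_1^T$ is positive semidefinite of rank at most $p$. Hence, for $s>0$, the matrix
$$B(s+B)^{-1}-B_0(s+B_0)^{-1}=s\big[(s+B_0)^{-1}-(s+B)^{-1}\big]$$
lies between $0$ and $I$ and has rank at most $p$. Consequently
$$\operatorname{tr}\big(\Lambda B(s+B)^{-1}\big)\le p+\sum_{a=1}^j\frac{\varepsilon}{\lambda_a+\varepsilon}\cdot\frac{\lambda_a}{s+\lambda_a}\le p+\frac{j\varepsilon}{s}.$$
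It follows that $\dot f\ge p\rho^2\,(m-2p-2j\varepsilon/s_p)$. As $f\le0$, along every path,
$$\frac1\tau\int_0^\tau m\ \le\ 2p+\frac{2j\varepsilon}{\tau}\int_0^\tau\frac1{s_p}+\frac{|f(0)|}{p\rho^2\tau}.\tag{C.2}$$

**The bound on numerical rank.** From $W^*W^{*T}\preceq\|T\|S$ we get $1/s_p\le\|\Gamma\|/\sigma_p(W^*)^2$. The smallest eigenvalue of $\Gamma$ is at most $v$. Its largest and smallest eigenvalues differ by at most $\sqrt2\,|\Gamma-\bar vI|$. Theorem 3, whose proof is independent of this appendix, and Jensen's inequality give
$$\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\mathbb E\,\frac1{s_p}\le\frac{v+\sqrt2\,\beta_0}{\sigma_p(W^*)^2}.$$

Each $\lambda_a\le\varepsilon^2$ contributes at least $1/(1+\varepsilon)$ to $m$. Therefore
$$j-\operatorname{rank}_\varepsilon Z\le(1+\varepsilon)m\le m+j\varepsilon .$$
Taking expectations in (C.2) yields the lower bound $j-2p-C_0j\varepsilon$, which proves (b). The statement for $W_1$ follows from $\sigma_i(W_1)\ge\sigma_i(W_1P)$. ∎

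## Appendix D. Proof of Theorem 3

At a minimizer, (A.3) reads $\mathcal AV=b-2\mathcal D$. Here $\mathcal D=\mathbb E_\Xi|S\Xi-\Xi T|^2$, with the expectation over one sample.

We first remove the stopping time from Lemma 3. We have $DV[\xi_2]=-DV[\xi_1]=4\langle SW^*-W^*T,\Xi\rangle$. The function $V^2$ is admissible, and on minimizers
$$\mathcal A(V^2)=2V\mathcal AV+\sum_\ell\mathbb E\,(DV[\xi_\ell])^2\le C(1+V),$$
with $C$ independent of the radius. So the stopped values of $V$ are bounded in $L^2$ on bounded time intervals, uniformly in the radius. Letting the radius tend to infinity gives
$$\mathbb EV(\tau)=V(0)+b\tau-2\int_0^\tau\mathbb E\mathcal D .$$

By Lemma 2, $v$ is constant along the slow limit. So $U=|\Gamma|^2-Nv^2$ differs from $V$ by a constant. We claim that
$$|\Gamma-vI|^2\le U\le N|\Gamma-\bar vI|^2.\tag{D.1}$$
The left inequality is equivalent to $\operatorname{tr}\Gamma\ge Nv$. The right one is Kober's inequality [17], which states that for $\lambda_1,\dots,\lambda_N\ge0$,
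$$\sum_i\lambda_i^2-N\Big(\prod_i\lambda_i\Big)^{2/N}\le\sum_{i<k}(\lambda_i-\lambda_k)^2 .$$

The definition of $\nu$ gives $\mathcal D\ge\nu\big(|\Gamma-\bar vI|^2-2|W^*|^2\big)$. Hence, for almost every $\tau$,
$$\frac d{d\tau}\mathbb EU\le2\nu\big(\beta^2-\mathbb E|\Gamma-\bar vI|^2\big)\le2\nu\big(\beta^2-\mathbb EU/N\big).$$
Gronwall's inequality and (D.1) give the first assertion. Integrating the first inequality and using $U\ge0$ gives the second.

Finally, assume (I) and $p\le d$. Then $\mathbb E\,\Xi_{ia}\Xi_{kc}$ equals $\rho^2$ if $(i,a)=(k,c)$ and is zero otherwise. This gives $b=2\rho^2(N+2)|W^*|^2$. If $S'$ and $T'$ have eigenvalues $s_i$ and $t_a$, with means $\bar s$ and $\bar t$, then
$$\rho^{-2}\,\mathbb E|S'\Xi-\Xi T'|^2=\sum_{i,a}(s_i-t_a)^2=d\,|S'-\bar sI|^2+p\,|T'-\bar tI|^2+pd\,(\bar s-\bar t)^2 .$$
On the other hand,
$$\min_c\big(|S'-cI|^2+|T'-cI|^2\big)=|S'-\bar sI|^2+|T'-\bar tI|^2+\frac{pd}N(\bar s-\bar t)^2 .$$
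So $\nu\ge p\rho^2$ and $\beta\le\beta_0$. ∎

## Appendix E. Proof of Theorem 4

By Lemma 2, $\Theta^{(t)}=\Theta^{(0)}M_t$ with $\det M_t=1$. By absolute continuity, we may assume that $\Theta^{(0)}$ has independent standard Gaussian entries.

If $n_1\ge N$, then $\Theta^{(0)}$ has full column rank. Condition 1 gives $\|M_t\|\le t^{o(1)}$, and hence $\sigma_N(M_t)\ge\|M_t\|^{1-N}\ge t^{-o(1)}$. This excludes condition 2.

Let $n_1\le N-1$. Fix $\gamma>1/4$, $C\ge1$ and $\omega=\gamma/(4N)$. Let $E$ be the event that, for some unit vector $u$ and all $t\ge0$,
$$\|\Theta^{(t)}\|\le C(t+1)^\omega,\qquad |u^T\Theta^{(t)}|\le C(t+1)^{-\gamma}.$$
Countably many such events cover the event in the theorem, so it suffices to show that $\mathbb P(E)=0$.

Fix a horizon $k$, and take a net of the unit sphere with mesh $(k+1)^{-\gamma-\omega}$ and $O(k^{n_1(\gamma+\omega)})$ points. On $E$, some net point $u$ satisfies
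$$E_u:\qquad |u^T\Theta^{(t)}|\le2C(t+1)^{-\gamma}\quad\text{for all }t\le k .$$
We will show that $\mathbb P(E_u)=O(k^{-\gamma(N-1/2)})$, uniformly in $u$. Since $n_1(\gamma+\omega)<\gamma(N-\tfrac12)$, a union bound and $k\to\infty$ then finish the proof.

The idea is to absorb the neuron $u$ into the label noise. Write $u^T\Theta^{(t)}=(a_t^T,b_t^T)$ with $a_t\in\mathbb R^p$ and $b_t\in\mathbb R^d$. Let $W'_t$ be the product of the layers of the remaining network $\Theta'_t=(I-uu^T)\Theta^{(t)}$. The full product is $W_t'+a_tb_t^T$, so the residual at iteration $t$ is
$$W'_tx_t-y_t-\rho\,\epsilon'_t,\qquad\text{where}\quad \epsilon'_t=\epsilon_t-h_t,\quad h_t=\rho^{-1}a_t\,b_t^Tx_t .$$
Define a probability measure $\mathbb P'$ by
$$\frac{d\mathbb P'}{d\mathbb P}=\Lambda=\exp\sum_{t<k}\Big(\langle h_t,\epsilon_t\rangle-\tfrac12|h_t|^2\Big).$$
The vector $h_t$ is determined before $\epsilon_t$ is drawn. So under $\mathbb P'$ the $\epsilon_t'$, $t<k$, are independent standard Gaussians. They are independent of $\Theta^{(0)}$ and of the samples, whose joint law is unchanged.

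By induction on $t$, the matrices $\Theta'_t$ and $M_t$ are functions of $\Theta_0'$, the samples and the $\epsilon'_s$. Under $\mathbb P'$, therefore, $M_k$ is independent of the standard Gaussian vector $u^T\Theta^{(0)}\in\mathbb R^N$. Since $M_k$ preserves volume,
$$\mathbb P'(E_u)\le\mathbb P'\big(|u^T\Theta^{(0)}M_k|\le2C(k+1)^{-\gamma}\big)=O(k^{-\gamma N}).$$

The inputs are bounded and $4\gamma>1$. So on $E_u$ the sum $\sum_{t<k}|h_t|^2$ is bounded by a constant independent of $k$ and $u$. With $q=2N$, write
$$\Lambda^{-q}=\exp\sum_{t<k}\Big(-q\langle h_t,\epsilon_t'\rangle-\tfrac{q^2}2|h_t|^2\Big)\cdot\exp\Big(\tfrac{q^2-q}2\sum_{t<k}|h_t|^2\Big).$$
The first factor has $\mathbb P'$-mean one, and the second is bounded on $E_u$. Hölder's inequality gives
$$\mathbb P(E_u)=\mathbb E'[\Lambda^{-1};E_u]\le\mathbb E'[\Lambda^{-q};E_u]^{1/q}\;\mathbb P'(E_u)^{1-1/q}=O(k^{-\gamma(N-1/2)}).\qquad∎$$

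## References

1. Y. Shin, Effects of depth, width, and initialization: A convergence analysis of layer-wise training for deep linear neural networks, *Anal. Appl.* 20 (2022), 73–119; arXiv:1910.05874.
2. G. Blanc, N. Gupta, G. Valiant and P. Valiant, Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process, *COLT*, 2020.
3. Z. Li, T. Wang and S. Arora, What happens after SGD reaches zero loss? A mathematical framework, *ICLR*, 2022.
4. F. Chen, D. Kunin, A. Yamamura and S. Ganguli, Stochastic collapse: How gradient noise attracts SGD dynamics towards simpler subnetworks, *NeurIPS*, 2023.
5. A. Varre, M. Sagitova and N. Flammarion, SGD vs GD: Rank deficiency in linear networks, *NeurIPS*, 2024.
6. Z. Wang and A. Jacot, Implicit bias of SGD in $L_2$-regularized linear DNNs: One-way jumps from high to low rank, arXiv:2305.16038.
7. L. Ziyin, M. Wang, H. Li and L. Wu, Parameter symmetry and noise equilibrium of stochastic gradient descent, *NeurIPS*, 2024.
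8. A. Stéphanovitch, Label noise improves implicit regularization in linear networks for matrix sensing, arXiv:2612.13581.
9. J. Z. HaoChen, C. Wei, J. D. Lee and T. Ma, Shape matters: Understanding the implicit bias of the noise covariance, *COLT*, 2021.
10. R. Ward and T. G. Kolda, Convergence of alternating gradient descent for matrix factorization, arXiv:2305.06927.
11. G. S. Katzenberger, Solutions of a stochastic differential equation forced onto a manifold by a large drift, *Ann. Probab.* 19 (1991), 1587–1628.
12. H. J. Kushner, *Approximation and Weak Convergence Methods for Random Processes*, MIT Press, 1984.
13. S. S. Du, W. Hu and J. D. Lee, Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced, *NeurIPS*, 2018.
14. S. Marcotte, R. Gribonval and G. Peyré, Abide by the law and follow the flow: Conservation laws for gradient flows, *NeurIPS*, 2023.
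15. S. Zhang and G. Peyré, Global exponential convergence of two-layer linear network training, arXiv:2610.09356.
16. *Lost in discretization: Which conservation laws survive gradient steps?*, arXiv:2612.47272.
17. H. Kober, On the arithmetic and geometric means and on Hölder's inequality, *Proc. Amer. Math. Soc.* 9 (1958), 452–459.
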